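# Complete rejection of regular sensor noise of known power in the identification of bounded non-chaotic plants

Claude

*Autonomous unpublished manuscript*

A batch ARMarkov network predicts the output of a plant from its inputs and from measurements more than $L$ samples old, so that coloured sensor noise has time to decorrelate. This paper determines how far that idea can be taken for nonlinear plants with bounded outputs. A single gradient-trained network is constructed that chooses $L$ on line and is told only the noise power. Its time-averaged squared error relative to the noise-free output tends to zero with probability one along every non-chaotic trajectory. The noise may be any regular process that is independent of the plant: stationary, ergodic, of finite variance, and unpredictable in the mean from its remote past. No model class, fading memory, persistent excitation or mixing rate is needed, and the loop may be closed through the network output. On any family of such open-loop experiments, complete rejection is possible if and only if the noise power can be estimated, and there is a family on which it cannot. For Gaussian noise with a bounded, log-integrable spectral density, nothing need be known. In that case an open-loop variant of the network does as well as the optimal causal filter for every bounded stationary ergodic plant, chaotic or not. When the input is exogenous, this optimal error is zero exactly when the output has zero entropy given the input. All results are asymptotic.

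## 1. Introduction

A neural network used for identification commonly receives past inputs and past measurements through tapped delay lines, and is trained to predict the next measurement. Feeding back the measurements lets it follow a plant that never forgets its initial state. It also lets it learn to predict coloured sensor noise, which then contaminates the identified response.

Hyland *et al.* (1997) addressed this conflict for linear plants with the batch ARMarkov model. The $L$ most recent measurements are withheld from the network, and its gradient is averaged over $R$ samples. They argued that the effect of the noise disappears as $L$ and $R$ grow. They judged performance by the *real model error*, the difference between the noise-free output and the network output, and they named nonlinear identification and control as the eventual goal.

For nonlinear plants, letting $L$ grow is not enough. A deterministic plant can imitate noise for arbitrarily long periods, and every prescribed schedule $L\to\infty$ fails for some plant (§5). The main result of this paper is that one number, the noise power, suffices to choose $L$ correctly. The real model error then vanishes in time-averaged mean square for all bounded non-chaotic trajectories and all regular noises, as defined in §3 and §4. Converse theorems show that neither the side information nor the absence of chaos can be dropped in general.

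The closest earlier result is the filtering theorem of Furstenberg (1967). It implies that a stationary zero-entropy signal is determined by its sum with a noise of completely positive entropy. That filter depends on both probability laws and uses the entire two-sided record. Lalley (1999) and Lalley and Nobel (2006) recovered orbits of expansive maps from small, bounded, independent noise, and gave impossibility results for Gaussian noise. McGoff and Nobel (2020) separated a signal from white noise by fitting a specified zero-entropy family of models.

Universal filters and denoisers for unknown signals exist when the noise channel is known (Zhang and Weissman 2005, Weissman *et al.* 2007). Channel uncertainty generally prevents optimal performance (Gemelos *et al.* 2006). Moon and Weissman (2009) and Garber and Hazan (2011) competed with linear filters, given the variance of a white noise. In neural closed-loop identification, Meroi *et al.* (2026) reduced the noise-induced bias for nonlinear plants without removing it. We know of no earlier causal method that removes coloured noise of unknown law from the output of an arbitrary non-chaotic driven plant.

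Several tools are borrowed. Theorem 1 is the standard analysis of online gradient descent (Zinkevich 2003). Theorem 3 uses exponential weighting with the interleaving device of Weinberger and Ordentlich (2002). The rule for $L$ is an on-line form of the discrepancy principle of Morozov (1966). The counterexample in Theorem 5 uses generalized Morse sequences (Keane 1968) in a diagonal argument of the kind found in Ornstein and Weiss (2007). The Gaussian results use the risk estimate of Stein (1981) and the shape of a Gaussian process near a high maximum (Lindgren 1970). Matias (2002) studied the related problem of deconvolution with an unknown Gaussian variance.

Section 2 describes the network and its weight update. Section 3 defines non-chaotic trajectories and gives the rule for $L$. Section 4 contains the noise rejection theorems, and §5 gives examples. All proofs are in the Appendix.

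## 2. Network architecture

The plant has input $u$, noise-free output $x$ and measured output $y$, with

$$y(k)=x(k)+v(k),\qquad |u(k)|\le 1,\qquad |x(k)|\le b,\qquad k=1,2,\ldots \tag{1}$$

The constant $b$ is not known to the network. An unbounded input can first be passed through $\tanh$. Delay lines initially contain zeros. An estimate $\hat y$ is judged by

$$J(\hat y)=\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\big(x(k)-\hat y(k)\big)^2. \tag{2}$$

A *filter with gap* $L\ge -1$ is a signal

$$F(k)=F\big(u(k-1),\ldots,u(k-p);\ y(k-L-1),\ldots,y(k-L-p)\big), \tag{3}$$

where $p$ is finite and $F$ is continuous on $[-1,1]^p\times[-\infty,\infty]^p$. A *neuron* is a function

$$g(\alpha;\beta)=\tanh\Big(\theta_0+\sum_{j\le p}\theta_j\alpha_j+\sum_{j\le p}\theta_j'\tanh\beta_j\Big) \tag{4}$$

with rational coefficients. Finite linear combinations of neurons are uniformly dense among the functions in (3) (Cybenko 1989).

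List all neurons as $g_1,g_2,\ldots$, with repetitions, so that $g_i$ involves only the first $i$ entries of $\alpha$ and $\beta$, and its first and second partial derivatives in $\beta$ are bounded by $i$. Let $\varphi(k)\in\mathbb R^M$ contain $g_1,\ldots,g_M$ evaluated at the arguments in (3). The network output is

$$\hat y(k)=W^{\mathrm T}\varphi(k). \tag{5}$$

Time is divided into consecutive stages $I_1,I_2,\ldots$. Stage $n$ consists of $n$ batches of $R$ samples and uses one gap $L_n$, with

$$R=n,\qquad M=M_n=\lceil\log\log(n+2)\rceil,\qquad \mu=n^{-1/2}. \tag{6}$$

It ends at time $t_n=1^2+\cdots+n^2$. For a signal $d$ and a sequence $a_n$, write

$$\|d\|_n^2=\frac1{n^2}\sum_{k\in I_n}d(k)^2,\qquad \operatorname{av}a_n=\limsup_{n\to\infty}\frac1{t_n}\sum_{i\le n}i^2a_i. \tag{7}$$

Since $t_{n+1}/t_n\to1$, we have $J(\hat y)=\operatorname{av}\|x-\hat y\|_n^2$.

All samples of a batch share the same weights, which corresponds to the Toeplitz constraint in the linear network. New weights start at zero. At the end of each batch,

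$$W\leftarrow\Pi_M\Big[W+\mu\Big(\frac1R\sum_{k\in\text{batch}}\big(y(k)-\hat y(k)\big)\varphi(k)-\kappa\Big)\Big], \tag{8}$$

where $\Pi_M$ projects onto the ball $\|W\|\le M$. The correction $\kappa$ is zero except in Theorem 7.

**Theorem 1:** *Let $d$ be any real signal. In each batch of stage $n$, write the vector multiplying $\mu$ in (8) as $R^{-1}\sum_k(d(k)-\hat y(k))\varphi(k)+\Xi$. Then, for every $W^*$ with $\|W^*\|\le M$,*

$$(1-2\mu M)\|d-\hat y\|_n^2\le\|d-W^{*\mathrm T}\varphi\|_n^2+\frac{4M^2}{\sqrt n}+\frac1n\sum_{\text{batches}}\big(4M\|\Xi\|+2\mu\|\Xi\|^2\big). \tag{9}$$

**Proof:** See the Appendix.

## 3. Batch ARMarkov predictor network with an adaptive gap

A *template* of length $m$ is a sequence $\tau=(\tau_1,\ldots,\tau_m)$ of continuous functions, each depending on finitely many past inputs. Given a finite list of templates, put

$$\delta(s)=\min_\tau\frac1m\sum_{j=1}^m\Big(x(s+j)-\tau_j\big(u(s+j-1),u(s+j-2),\ldots\big)\Big)^2. \tag{10}$$

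The trajectory $(u,x)$ is *non-chaotic* if, for every $\epsilon>0$, there are a length $m$ and a list of at most $e^{\epsilon m}$ templates with $\limsup_t t^{-1}\sum_{s\le t}\delta(s)\le\epsilon$. In other words, the output can be described at zero information rate once the past input is known. This is a driven version of the deterministic sequences studied by Rauzy (1976). The network never sees the templates.

For a two-sided stationary pair $(u,x)$, the entropy of the output given the input is

$$h(x\,|\,u)=\sup_q\lim_{m\to\infty}\frac1mH\big(q(x(1)),\ldots,q(x(m))\ \big|\ u\big), \tag{11}$$

where $q$ ranges over finite-valued Borel functions and $H$ is Shannon entropy. The input is *exogenous* if $\{x(k):k\le0\}$ and $\{u(k):k\ge0\}$ are conditionally independent given $\{u(k):k<0\}$.

**Theorem 2:**

(a) *Consider a plant $z(k+1)=f(z(k),u(k))$, $x(k)=c(z(k))$ on a subset of $\mathbb R^{n_z}$, with $f$ and $c$ continuous. Suppose that for every $\epsilon>0$ there is a constant $C_\epsilon$ such that, under any common input, the outputs from two initial states $z,z'$ differ after $j\ge0$ steps by at most $C_\epsilon e^{\epsilon j}\|z-z'\|$. Then every trajectory with bounded state is non-chaotic.*

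(b) *If $(u,x)$ is bounded, stationary and ergodic, the input is exogenous and $h(x\,|\,u)=0$, then almost every trajectory is non-chaotic.*

**Proof:** See the Appendix.

For a $C^1$ plant on a compact manifold, $h(x\,|\,u)$ is at most the sum of the positive Lyapunov exponents of the driven system (Bahnmüller and Bogenschütz 1995). Part (b) therefore covers every such plant that operates in an ergodic regime under an exogenous input and has no positive exponent.

The next theorem replaces the exact ARMarkov representation of a linear plant. However large the gap, some network predicts the measurements almost as well as the noise-free output does.

**Theorem 3:** *Let $(u,x)$ be a non-chaotic trajectory satisfying (1), and let $v$ be any sequence with*

$$\lim_{K\to\infty}\limsup_{t\to\infty}\frac1t\sum_{k\le t}v(k)^2\,\mathbf 1\{|v(k)|>K\}=0. \tag{12}$$

*For every $L\ge0$ and $\eta>0$ there is a finite combination $F$ of neurons with gap $L$ such that*

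$$\operatorname{av}\big(\|y-F\|_n^2-\|v\|_n^2\big)_+\le\eta. \tag{13}$$

**Proof:** See the Appendix.

The time needed to learn such an $F$ is unknown, so the gap is chosen from the observed errors. Let $s_n\ge0$ be a value, known or estimated, for the noise power at the end of stage $n$. Each gap is charged for the prediction error in excess of this value:

$$\Delta_n=\big(\|y-\hat y\|_n^2-s_n\big)_+,\qquad A_L(n)=\sum_{i<n,\ L_i=L}i^2\Delta_i. \tag{14}$$

The network uses the largest gap that is within its budget:

$$L_n=\max\big\{1\le L\le M_n:\ A_L(n)\le2^{-L}t_{n-1}\big\}. \tag{15}$$

Here $t_0=0$, and $L_n=0$ if the set is empty. We call (5)–(8), with $\kappa=0$ and the rule (15), the *adaptive-gap network*.

## 4. Noise rejection properties of the network

Let $\mathcal G$ be a $\sigma$-field that carries the plant, its initial state, and any reference signals or process disturbances. The noise is independent of $\mathcal G$ throughout. The experiment is *open loop* if $u$ and $x$ are $\mathcal G$-measurable. The loop is *closed through the network* if $u(k)$ and $x(k)$ are determined by $\mathcal G$ and $\hat y(1),\ldots,\hat y(k)$. This allows any causal controller that reads the network output in place of the sensor.

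The noise is *regular* if it is a two-sided stationary ergodic process with $\sigma^2=\mathbb Ev(0)^2<\infty$ and

$$\rho_l^2=\mathbb E\Big[\mathbb E\big[v(0)\,\big|\,v(j),\ j\le-l\big]^2\Big]\longrightarrow0\qquad(l\to\infty). \tag{16}$$

Every zero-mean, finite-variance i.i.d. sequence passed through a causal square-summable filter is regular. So is every stationary strongly mixing process with zero mean and finite variance. The convergence in (16) may be arbitrarily slow.

### 4.1. Noise rejection with regular noise

**Theorem 4:** *Assume (1), with regular noise, either in open loop or with the loop closed through the network. Suppose that $s_n$ is determined by $\mathcal G$ and the data up to time $t_n$, and that $s_n\to\sigma^2$ almost surely. Then, with probability one, if the trajectory is non-chaotic, the adaptive-gap network satisfies $L_n\to\infty$ and*

$$\lim_{t\to\infty}\frac1t\sum_{k=1}^t\big(x(k)-\hat y(k)\big)^2=0.$$

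**Proof:** See the Appendix.

The next theorem shows that the noise power is exactly the information required. An *off-line estimator* maps the record $(u,y)$ up to time $t$ to values $\hat x_t(1),\ldots,\hat x_t(t)$. It *succeeds* if $t^{-1}\sum_{k\le t}(x(k)-\hat x_t(k))^2\to0$ almost surely.

**Theorem 5:** *Let $\mathcal P$ be any family of open-loop experiments satisfying (1), each with regular noise and an almost surely non-chaotic trajectory.*

(a) *The following are equivalent:*

1. *some off-line estimator succeeds throughout $\mathcal P$;*
2. *some function of the record converges almost surely to $\sigma^2$ throughout $\mathcal P$;*
3. *for some $s_n$ computed from the record, the adaptive-gap network succeeds throughout $\mathcal P$.*

(b) *These conditions hold if one sequence $\bar\rho_l\to0$ bounds $\rho_l$ throughout $\mathcal P$.*

(c) *They can fail, even with $u=0$. Suppose that an off-line estimator succeeds whenever $x=0$ and $v$ is a regular noise with values $\pm1$. Then there is a stationary ergodic zero-entropy output $x$ with values $\pm1$ such that, with $v=0$,*

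$$\limsup_{t\to\infty}\frac1t\sum_{k\le t}\big(x(k)-\hat x_t(k)\big)^2\ge1\quad\text{almost surely.}$$

**Proof:** See the Appendix.

Thus, within this class of experiments, the network achieves complete rejection on line whenever any method achieves it off line.

### 4.2. Noise rejection with Gaussian noise

In this subsection $v$ is a zero-mean stationary Gaussian process whose spectral density $S$ is bounded and satisfies $\int\log S>-\infty$. We call this *coloured Gaussian noise*. It is regular, and it includes white Gaussian noise passed through any non-zero stable rational filter. Neither $S$ nor a bound on it is known.

The covariances $r_j=\mathbb E\,v(k)v(k-j)$ can be read from the measurements just before their largest value. Let $k^*$ be the first time in $[1,t]$ at which $y$ is largest, and put

$$\hat r_j(t)=\frac{y(k^*)\,y(k^*-j)}{2\log t}, \tag{17}$$

with $\hat r_j(t)=0$ for $t\le1$.

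**Theorem 6:** *For coloured Gaussian noise, with probability one, every signal $x$ with $|x|\le b$ gives*

$$\max_{0\le j\le\sqrt{\log t}}|\hat r_j(t)-r_j|=O\big((\log t)^{-1/8}\big).$$

*In particular, Theorem 4 applies with $s_n=\hat r_0(t_n)$, in either loop configuration.*

**Proof:** See the Appendix.

For a chaotic plant the recent measurements are informative. With (17) they can be used without bias. The *corrected network* has $L_n=-1$, so that it reads the current measurement, and uses in (8)

$$\kappa=\frac1R\sum_{k\in\text{batch}}\ \sum_{j=0}^{M-1}\hat r_j(t_{n-1})\,\frac{\partial\varphi(k)}{\partial y(k-j)}. \tag{18}$$

For stationary $(u,x)$, the least mean-square error of a causal filter that knows all the probability laws is

$$D=\mathbb E\Big(x(0)-\mathbb E\big[x(0)\,\big|\,u(j-1),\,y(j),\ j\le0\big]\Big)^2. \tag{19}$$

**Theorem 7:** *Assume (1), open loop and coloured Gaussian noise. With probability one, the corrected network satisfies $J(\hat y)\le J(F)$ for every filter $F$ with gap $-1$. If $(u,x)$ is stationary and ergodic, then $J(\hat y)\le D$ almost surely.*

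**Proof:** See the Appendix.

**Theorem 8:** *Assume (1), open loop and coloured Gaussian noise. Let $(u,x)$ be stationary and ergodic, with an exogenous input. Then $D=0$ if and only if $h(x\,|\,u)=0$. If $h(x\,|\,u)>0$, no causal estimator has $J=0$ almost surely, even if it knows the plant and the noise spectrum.*

**Proof:** See the Appendix.

## 5. Examples

### 5.1. A plant that never forgets

Let $z(k+1)=Q(u(k))z(k)$, where $Q(u)$ is an orthogonal matrix depending continuously on $u$, and let $x=c(z)$ with $c$ Lipschitz. This describes attitude kinematics, or undamped modes whose frequencies depend on the input. Theorems 2(a) and 4 give complete rejection of any regular noise of known power, for every initial state and every controller that reads $\hat y$.

The measurements are essential here. For a planar rotation with a uniformly distributed initial phase and $x=\cos(\text{phase})$, every function of an open-loop input alone has mean-square error at least $1/2$.

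### 5.2. Fixed and prescribed gaps

Take $x=0$ and the noise used by Hyland *et al.*, in which $v(k)-0.6v(k-1)$ is an independent sequence. The best predictor with gap $L$ is $0.6^{L+1}y(k-L-1)$. Its mean-square real model error is $0.36^{L+1}\sigma^2$, which is positive for every fixed $L$.

Now prescribe any schedule $L_n\to\infty$ in place of (15). When $x=0$, Theorem 1 with $W^*=0$ and inequality (A 5) give $J=0$ for every regular noise. By Theorem 5(c), the same network must fail on some non-chaotic plant with a perfect sensor.

### 5.3. A chaotic plant

Let $u=0$ and $x(k+1)=1-2x(k)^2$, with the stationary arcsine law. The signs of $x(k)$ are independent fair bits, so $h(x\,|\,u)\ge\log2$. Under coloured Gaussian noise, Theorem 8 gives $D>0$. Theorem 7 shows that the corrected network reaches this level without knowing the map or the noise spectrum.

## 6. Conclusion

Withholding recent measurements removes regular sensor noise completely from every bounded non-chaotic trajectory, provided that the gap is adapted using the noise power. In open loop, the ability to estimate that power is also necessary. For coloured Gaussian noise the required information can be extracted from the record, and in open loop the optimal causal error can be reached for stationary ergodic chaotic plants as well.

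The results concern time averages along the trajectory actually followed. They give no convergence rate and do not recover a parametric model. The schedule (6) was chosen to simplify the proofs and is too slow for practical use. Feedback from the raw sensor signal is not covered.

## Appendix

### Proof of Theorem 1

Fix a batch. Let $\ell$ and $\ell^*$ be the batch averages of $(d-\hat y)^2$ and $(d-W^{*\mathrm T}\varphi)^2$, and let $\gamma=R^{-1}\sum(d-\hat y)\varphi$. Convexity gives $2\gamma^{\mathrm T}(W-W^*)\le\ell^*-\ell$. Since $\|\varphi\|^2\le M$, we also have $\|\gamma\|^2\le M\ell$. The projection does not increase the distance to $W^*$, so the updated weight $W'$ satisfies

$$\|W'-W^*\|^2\le\|W-W^*\|^2+\mu(\ell^*-\ell)+4\mu M\|\Xi\|+2\mu^2M\ell+2\mu^2\|\Xi\|^2.$$

Sum over the $n$ batches and divide by $\mu n=\sqrt n$. The initial squared distance is at most $4M^2$, which gives (9). ∎

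### Proof of Theorem 2

(a) Fix $\epsilon$ and put $\epsilon'=\epsilon/(2n_z)$. The bounded set of visited states contains a net of radius $\sqrt\epsilon\,C_{\epsilon'}^{-1}e^{-\epsilon'm}$ with $O(e^{\epsilon m/2})$ points. This is at most $e^{\epsilon m}$ for large $m$. Each point defines a template, by starting the plant there at time $s$ and recording its next $m$ outputs. The point nearest to $z(s)$ gives $\delta(s)\le\epsilon$.

(b) Choose a quantizer $q$ with $N$ values in $[-b,b]$ and $(q(x)-x)^2\le\epsilon/4$. Write $q_k=q(x(k))$. Zero entropy gives $H(q_0\mid q_{<0},u)=0$, and exogeneity turns this into $H(q_0\mid q_{<0},u_{<0})=0$. Hence, for each $0<\beta<1/2$, there are an integer $p$ and a Borel rule that predicts $q_0$ from the previous $p$ values of $q$ and $u$ with error probability at most $\beta^2$.

Form a Borel template by specifying the $p$ quantized values preceding the window, a set of at most $\beta m$ positions in the window, and the values at those positions. Fill the other positions recursively by the rule. There are at most $N^{p+\beta m}e^{mH_2(\beta)}$ such templates, where $H_2$ is the binary entropy. For small $\beta$ and large $m$, this is at most $e^{\epsilon m}$.

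By Markov's inequality, some template reproduces $q$ throughout the window with probability at least $1-\beta$. Thus $\mathbb E\delta(s)\le\epsilon/4+4b^2\beta\le\epsilon/2$ for small $\beta$. Approximate the finitely many Borel functions involved by continuous ones in $L^2$, keeping $\mathbb E\delta(s)\le\epsilon$. The ergodic theorem, applied for a sequence $\epsilon\to0$, completes the proof. ∎

### Proof of Theorem 3

We use the following fact (Cesa-Bianchi and Lugosi 2006, §3.3). Suppose that the outcomes and the predictions of $N$ experts lie in $[-K,K]$. Average the experts with weights proportional to $\exp(-\text{past squared error}/8K^2)$. The total squared error then exceeds that of the best expert by at most $8K^2\log N$.

Fix $K>b$, and let $\bar y$ be $y$ clipped to $[-K,K]$. Take the templates for a given $\epsilon$ and clip them to $[-b,b]$, which does not increase $\delta(s)$.

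In the window $s+1,\ldots,s+m$, apply the weighting rule to the templates and the outcomes $\bar y$, separately on each residue class of positions modulo $L+1$. The resulting prediction $P(s,j)$ of $\bar y(s+j)$ uses measurements only up to time $s+j-L-1$. Since $(\bar y-\tau_j)^2\le(\bar y-x)^2+4K|x-\tau_j|$,

$$\frac1m\sum_{j=1}^m\Big[\big(\bar y(s+j)-P(s,j)\big)^2-\big(\bar y(s+j)-x(s+j)\big)^2\Big]\le4K\sqrt{\delta(s)}+8K^2(L+1)\epsilon. \tag{A 1}$$

Define $F(k)=m^{-1}\sum_{j=1}^mP(k-j,j)$. This is a filter with gap $L$, and $|F|\le b$. Sum (A 1) over $s\in I_n$ and use convexity. The windows crossing the ends of the stage contribute $O(K^2m)$, so

$$\|\bar y-F\|_n^2-\|\bar y-x\|_n^2\le\frac{4K}{n^2}\sum_{s\in I_n}\sqrt{\delta(s)}+8K^2(L+1)\epsilon+O(K^2m/n^2).$$

Replacing $\bar y$ by $y$ changes each term on the left by $2(y-\bar y)(x-F)$, whose modulus is at most $4b|v|\mathbf 1\{|v|>K-b\}$. Therefore the left side of (13) is at most

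$$4b\limsup_{t\to\infty}\frac1t\sum_{k\le t}|v(k)|\mathbf 1\{|v(k)|>K-b\}+4K\sqrt\epsilon+8K^2(L+1)\epsilon.$$

Choose $K$ by (12), and then $\epsilon$, to make this at most $\eta/2$.

Finally, replace $F$ by a combination of neurons within uniform distance $\epsilon'$. This changes $\|y-F\|_n^2$ by at most $\epsilon'(4b+2\|v\|_n+\epsilon')$. By (12), $\operatorname{av}\|v\|_n$ is finite, so a small $\epsilon'$ gives (13). ∎

### Proof of Theorem 4

*Step 1: averages of the noise.* The ergodic theorem gives (12) almost surely. Consequently,

$$\sum_{k\in B_t}\big(1+v(k)^2\big)=o(t)\quad\text{whenever }B_t\subset[1,2t]\text{ has }o(t)\text{ elements}. \tag{A 2}$$

Put $a_m(k)=m^{-1}\sum_{j=0}^{m-1}v(k+j)^2-\sigma^2$. Over a stage, the sums of $v^2-\sigma^2$ and of $a_m$ differ by at most the sum of $v^2$ over the first $m$ samples of the stage and the $m$ samples following it. By (A 2) and the ergodic theorem, $\operatorname{av}\big|\|v\|_n^2-\sigma^2\big|\le\mathbb E|a_m(0)|$. Letting $m\to\infty$ gives

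$$\operatorname{av}\big|\|v\|_n^2-\sigma^2\big|=0. \tag{A 3}$$

*Step 2: the gap tends to infinity.* Fix $L\ge1$ and $\eta>0$, and take $F$ from Theorem 3. In every sufficiently late stage with $L_n=L$, we have $F=W^{*\mathrm T}\varphi$ with $\|W^*\|\le M_n$. In these stages, Theorem 1 with $d=y$ and $\Xi=0$ gives

$$\Delta_n\le\big(\|y-F\|_n^2-\|v\|_n^2\big)_++\big|\|v\|_n^2-\sigma^2\big|+o(1)\big(1+\|v\|_n^2\big).$$

Hence $\limsup_nA_L(n)/t_{n-1}\le\eta$. Taking $\eta<2^{-L}$ shows that $L$ eventually belongs to the set in (15). Thus $L_n\to\infty$.

*Step 3: the prediction error is at most the noise power.* Fix $L_0\ge1$. The gaps below $L_0$ are used in only finitely many stages. For each $L\ge L_0$, consider the stages $i\le n$ with $L_i=L$, and set aside the last one. By (15), the sum of $i^2\Delta_i$ over the others is at most $2^{-L}t_n$.

At most $M_n$ stages have been set aside, and they contain $o(t_n)$ samples. Theorem 1 with $W^*=0$ gives $\Delta_i\le C(1+\|v\|_i^2)$ for large $i$. By (A 2), these stages contribute $o(t_n)$. Therefore $\operatorname{av}\Delta_n\le2^{1-L_0}$ for every $L_0$, and

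$$\operatorname{av}\|y-\hat y\|_n^2\le\sigma^2. \tag{A 4}$$

*Step 4: the network cannot predict the noise.* Let $\mathcal F_k$ be generated by $\mathcal G$ and $\{v(j):j\le k\}$, and put $e=x-\hat y$. Fix $l\ge1$. Let $\chi(k)=1$ if $k$ is not among the first $l$ samples of its batch and the current gap is at least $l$. Otherwise let $\chi(k)=0$.

We claim that $\chi(k)e(k)$ is $\mathcal F_{k-l}$-measurable. Suppose that $k$ is not among the first $l$ samples of its batch. The current gap, the current weights and all signals of earlier batches are then $\mathcal F_{k-l}$-measurable. If the gap is at least $l$, each $\hat y(j)$ with $j\le k$ in the current batch uses only measurements before time $k-l$ and inputs before time $j$. Those inputs, and $x(k)$, are determined by $\mathcal G$ and the network outputs. Induction on $j$ proves the claim.

Let $w(k)=\mathbb E[v(k)\mid\mathcal F_{k-l}]$. Since $v$ is independent of $\mathcal G$, this process is stationary and ergodic, with mean square $\rho_l^2$. The variables $Z(k)=(v(k)-w(k))\chi(k)e(k)$ have mean zero, and are uncorrelated when their indices differ by $l$ or more. Also $|e|\le b+M^{3/2}$. It follows that

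$$\mathbb E\Big(\frac1t\sum_{k\le t}Z(k)\Big)^2=O\big(t^{-1}\log t\big).$$

This is summable along $t=t_n$, so these averages tend to zero almost surely.

Now write $ve=Z+w\chi e+(1-\chi)ve$ and $e_t^2=t^{-1}\sum_{k\le t}e(k)^2$. If $L_n\ge l$ eventually, the times with $\chi=0$ have density zero. The Cauchy–Schwarz inequality and (A 2) then give, along $t=t_n$,

$$\frac1t\sum_{k\le t}(y-\hat y)^2=\frac1t\sum_{k\le t}(v+e)^2\ge\sigma^2+e_t^2-2\big(\rho_l+o(1)\big)e_t-o(1). \tag{A 5}$$

Together with (A 4), this gives $\limsup e_t\le2\rho_l$. Let $l\to\infty$. ∎

### Proof of Theorem 5

(a) If an off-line estimator succeeds, then $t^{-1}\sum_{k\le t}(y(k)-\hat x_t(k))^2\to\sigma^2$ by the triangle inequality. So condition 1 implies condition 2. Theorem 4 shows that 2 implies 3, and 3 is a special case of 1.

(b) Let $\hat y_L$ be the output of the network run on the record with constant gap $L$ and $\kappa=0$. Put

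$$V_n(L)=\frac1{t_n}\sum_{k\le t_n}(y-\hat y_L)^2,\qquad s_n=\min_{1\le L\le1+\log t_n}\big[V_n(L)+\bar\rho_L^2\big].$$

Theorems 1 and 3 give $\limsup_nV_n(L)\le\sigma^2$ for each $L$. Hence $\limsup s_n\le\sigma^2$.

Fix $l$. By (A 5), $V_n(L)\ge\sigma^2-\rho_l^2-o(1)$ for $L\ge l$. This is uniform over $L\le1+\log t_n$, because $\chi$ is the same for all these networks and the variance bound in Step 4 remains summable after multiplication by $1+\log t_n$. For each $L<l$, (A 5) with $L$ in place of $l$ gives $V_n(L)+\bar\rho_L^2\ge\sigma^2-o(1)$. Thus $\liminf s_n\ge\sigma^2-\rho_l^2$ for every $l$, and $s_n\to\sigma^2$.

(c) For a word $\omega\in\{\pm1\}^m$, form $v_\omega$ by concatenating copies of $\omega$ with independent fair signs and shifting by a uniform phase modulo $m$. This process is stationary and ergodic. Given the phase and the values up to time $-m$, the copy containing time $0$ still has a fair sign. So $\rho_m=0$, and $v_\omega$ is regular.

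Put $m_1=1$. Given $m_i$, choose $T_i\ge i$ so large that the event

$$B_i=\Big\{\frac1{T_i}\sum_{k\le T_i}\hat x_{T_i}(k)^2>\frac1i\Big\}$$

has probability at most $2^{-i}$ under $y=v_\omega$, for each of the finitely many words $\omega$ of length $m_i$. This is possible by the hypothesis on the estimator. Then choose a multiple $m_{i+1}$ of $m_i$ with $m_{i+1}\ge2^iT_i$.

Define random words by taking $\omega_1=(1)$ and letting $\omega_{i+1}$ consist of $m_{i+1}/m_i$ copies of $\omega_i$ with fresh independent fair signs. Let $\nu_j$ be the law of $v_{\omega_j}$, averaged over the words.

Let $j>i$. Under $\nu_j$, the window $[1,T_i]$ lies within one copy of $\pm\omega_{i+1}$ except with probability $T_i/m_{i+1}\le2^{-i}$. Given $\omega_i$, that copy consists of independently signed copies of $\omega_i$, and its phase is uniform. Hence $\nu_j(B_i)\le2^{1-i}$.

Let $\nu$ be a weak limit point of the $\nu_j$ on $\{\pm1\}^{\mathbb Z}$. It is stationary, and $\nu(B_i)\le2^{1-i}$ because $B_i$ depends on finitely many coordinates. Two properties hold $\nu$-almost surely:

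* only finitely many $B_i$ occur, by the Borel–Cantelli lemma;
* for every $i$, the sequence is a concatenation of signed copies of one word of length $m_i$, since this condition is closed.

Choose an ergodic component of $\nu$ for which both hold almost surely, and let $x$ have this law. At most $m_i2^{m_i+n/m_i+2}$ words of length $n$ occur in it, for every $i$, so its entropy is zero. With $y=x$, the mean square of $\hat x_{T_i}$ tends to zero while $x(k)^2=1$. The error therefore tends to $1$ along $T_i$. By Theorem 2(b), $x$ is almost surely non-chaotic. ∎

### Proof of Theorem 6

The Gaussian comparison, concentration and Poincaré inequalities used here and below are in Boucheron *et al.* (2013). Put $\lambda=\sqrt{2\log t}$.

Since $S$ is bounded, $\sum r_j^2<\infty$. Only $O(\lambda^2)$ lags therefore have $|r_j|>\sigma^2/\lambda$. A greedy choice gives $N\ge ct/\lambda^2$ times in $[1,t]$ with pairwise correlations at most $1/\lambda$. The Sudakov–Fernique inequality compares these samples with independent ones and gives

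$$\mathbb E\max_{k\le t}v(k)\ge\sigma\sqrt{1-1/\lambda}\,\big(\sqrt{2\log N}-C\big)\ge\sigma\lambda-C'.$$

The maximum falls more than $\sqrt\lambda$ below its mean with probability at most $e^{-\lambda/(2\sigma^2)}$. This is summable along $t=2^i$. By monotonicity of the maximum, almost surely

$$v(k^*)\ge\max_{k\le t}v(k)-2b\ge\sigma\lambda-O(\lambda^{1/2}). \tag{A 6}$$

Next, $\zeta_j(k)=v(k-j)-r_jv(k)/\sigma^2$ is Gaussian, independent of $v(k)$, and of variance at most $\sigma^2$. Hence $\mathbb P\big(v(k)^2+\zeta_j(k)^2>\sigma^2a\big)\le e^{-a/2}$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $0\le j\le\log k$,

$$v(k)^2+\zeta_j(k)^2\le\sigma^2(2\log k+6\log\log k). \tag{A 7}$$

By (A 6), $k^*\to\infty$. Comparing (A 6) with (A 7) gives $\log k^*\sim\log t$ and $v(k^*)=\sigma\lambda+O(\lambda^{1/2})$. It also gives $\zeta_j(k^*)^2=O(\lambda^{3/2})$, uniformly for $j\le\sqrt{\log t}$. Thus

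$$y(k^*-j)=r_j\lambda/\sigma+O(\lambda^{3/4}),$$

and (17) yields $\hat r_j(t)=r_j+O(\lambda^{-1/4})$. The signal $x$ entered only through the bound $|x|\le b$. ∎

### Proof of Theorem 7

Condition on $\mathcal G$, so that $u$ and $x$ are fixed sequences. Apply Theorem 1 with $d=x$. The perturbation is $\Xi=R^{-1}\sum v(k)\varphi(k)-\kappa=\Xi^0+\Xi^1$, where

$$\Xi^0=\frac1R\sum_{k\in\text{batch}}\Big[v(k)\varphi(k)-\sum_{j=0}^{M-1}r_j\frac{\partial\varphi(k)}{\partial y(k-j)}\Big].$$

By Theorem 6, $\|\Xi^1\|=O\big(M^{5/2}(\log n)^{-1/8}\big)$. By (6), $M\|\Xi^1\|\to0$.

Once the delay lines are full, Gaussian integration by parts gives $\mathbb E\,\Xi^0=0$. Each component of $\Xi^0$ depends on at most $R+M$ noise samples. Its derivative with respect to $v(k')$ has modulus at most

$$\frac1R\Big(1+M\sum_{k'\le k<k'+M}|v(k)|+\sigma^2M^3\Big).$$

Since $S$ is bounded, the covariance matrix of these samples has norm at most a constant $C$. The Gaussian Poincaré inequality $\operatorname{Var}\psi\le C\,\mathbb E\|\nabla\psi\|^2$ then gives $\mathbb E\|\Xi^0\|^2=O(M^7/n)$.

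Let $\xi_n$ be the average of $4M\|\Xi^0\|+4\|\Xi^0\|^2$ over the batches of stage $n$. Then $\mathbb E\xi_n=O(n^{-1/3})$, so $\sum\xi_n/n<\infty$ almost surely. Kronecker's lemma gives $n^{-1}\sum_{i\le n}\xi_i\to0$. Since $i^2/t_n\le3/n$ for $i\le n$, we obtain $\operatorname{av}\xi_n=0$.

For every finite combination $F$ of neurons, (9) now reads

$$(1-o(1))\|x-\hat y\|_n^2\le\|x-F\|_n^2+\xi_n+o(1).$$

Thus $J(\hat y)\le J(F)$, and uniform approximation extends this to all filters with gap $-1$.

If $(u,x)$ is stationary and ergodic, then so is $(u,x,v)$, because $v$ is mixing and independent of $(u,x)$. Hence $J(F)=\mathbb E(x-F)^2$ almost surely for each $F$. By martingale convergence and the density of continuous functions in $L^2$, the infimum of these values is $D$. ∎

### Proof of Theorem 8

Suppose that $h(x\,|\,u)=0$. Theorems 2(b) and 3 and the ergodic theorem provide, for each $l$ and $\eta$, a filter $F$ with gap $l$ and $\mathbb E(y-F)^2\le\sigma^2+\eta$. Since $x(k)-F(k)$ is $\mathcal F_{k-l}$-measurable,

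$$\mathbb E(x-F)^2\le\eta+2\rho_l\big(\mathbb E(x-F)^2\big)^{1/2}.$$

Letting $\eta\to0$ and $l\to\infty$ gives $D=0$.

Conversely, suppose that $D=0$. Then each $x(k)$ is determined by $u$ and $\{y(j):j\le k\}$. Let $\mathcal H$ be generated by $u$ and $\{y(j):j<0\}$. It determines $v(j)$ for all $j<0$. Write $v(0)=\hat v+\iota$, where $\hat v$ is the prediction of $v(0)$ from its past. The innovation $\iota$ is Gaussian and independent of $x$ and $\mathcal H$. Its variance $\sigma_0^2$ is positive because $\int\log S>-\infty$.

Given $\mathcal H$, observing $y(0)$ amounts to observing $x(0)+\iota$. This multiplies the conditional law of $x(0)$ by a strictly positive likelihood. The result is a point mass, so the conditional law was already a point mass. Hence the error variance in predicting $y(0)$ from $\mathcal H$ is $\sigma_0^2$. By martingale convergence,

$$P_j=\mathbb E\operatorname{Var}\big(y(j)\,\big|\,u,y(1),\ldots,y(j-1)\big)\longrightarrow\sigma_0^2.$$

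A Gaussian law maximizes differential entropy at a given variance, and the differential entropy of $v(1),\ldots,v(m)$ is at least $\frac m2\log(2\pi e\sigma_0^2)$. The conditional mutual information therefore satisfies

$$I\big(x;\,y(1),\ldots,y(m)\,\big|\,u\big)\le\frac12\sum_{j\le m}\log\frac{P_j}{\sigma_0^2}=o(m).$$

For any finite-valued $q$, with $q_j=q(x(j))$,

$$H(q_1,\ldots,q_m\,|\,u)\le I\big(x;\,y(1),\ldots,y(m)\,\big|\,u\big)+\sum_{j\le m}H\big(q_j\,\big|\,u,y(1),\ldots,y(j)\big).$$

The terms of the last sum tend to $H(q_0\mid u,\,y(j),\ j\le0)=0$. The right side is therefore $o(m)$, and $h(x\,|\,u)=0$.

Finally, suppose that a causal estimator has $J=0$ almost surely. Clipping it to $[-b,b]$ preserves this property, and its expected average error then tends to zero by dominated convergence. Its expected squared error at each time is at least $D$. Hence $D=0$, and so $h(x\,|\,u)=0$. ∎
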